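# When does ignoring experiment effects attenuate a latent correlation? A sharp signal-to-noise condition for multi-lab designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the correlation between latent responses, such as mRNA and protein levels, when it is estimated with a Gaussian factor model that wrongly treats the measurement errors as independent. Franks, Csárdi, Drummond and Airoldi (2015) proved that the posterior mean is asymptotically attenuated in one balanced, homogeneous design. We treat any number of responses, unbalanced designs, unequal positive loadings and unequal noise levels. The data are complete, and the errors are nonnegatively correlated within a response and uncorrelated across responses. Call a replicate *dominant* if its signal-to-noise ratio exceeds the sum of the ratios of all other replicates of its response. We prove that, when no replicate is dominant, every latent correlation is shrunk toward zero in the large-sample limit, however large the error covariances are. The condition cannot be weakened when each response has at least three replicates, each replicate is fitted with its own variance, and each dominant replicate with its own loading. With a dominant replicate, ignoring experiment effects can inflate the correlation, and the inflation factor is unbounded as the true correlation tends to zero.

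**Keywords:** attenuation; batch effects; confirmatory factor analysis; correlated measurement error; model mis-specification; pseudo-true parameter

## 1 Introduction

We ask in which direction an estimated correlation errs when the analysis allows for measurement noise but overlooks that replicates share some of it. The answer determines whether a published estimate can be read as a lower bound on the true correlation.

Independent noise attenuates correlation (Spearman 1904), and latent variable models are designed to undo this effect. Franks et al. (2015), henceforth FCDA, showed in their Theorem 2 that the correction is incomplete if experiment effects are left out. Their design has two responses and two equally sized experiments per response. All loadings are equal, as are all experiment variances and all replicate variances. The fitted model has a common loading and a common noise variance. These symmetries fix the eigenvectors of the fitted covariance matrix, so the limit of the estimator can be computed in closed form. None of the symmetries holds in the yeast data that motivated the theorem.

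Correlated errors have also been studied in neighboring fields. Wang, Carroll and Liang (1996) consider regression with correlated replicates, and Zimmerman, Zumbo and Lalonde (1993) show that positive error correlations inflate coefficient alpha. For structural equation models, Reddy (1992) analyzes some simple cases, and Yuan, Marshall and Bentler (2003) study which parameters a mis-specification affects. Cole, Ciesla and Steiger (2007) and Bocell (2015) examine omitted residual correlations through examples and simulation. Sunkavalli (2026) derives the bias that shared residuals cause in a moment estimator with unit loadings. We know of no earlier result that signs the bias of the likelihood-based factor correlation for general designs, with estimated loadings and variances.

The difficulty is that the fitted model decides how to weight the replicates, and shared errors distort those weights. The optimum has no closed form in general, need not be unique, and may lie on the boundary of the parameter space.

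### 1.1 Contributions of this work

All results concern complete data, with errors that are nonnegatively correlated within responses and uncorrelated across them.

1. We prove attenuation whenever no replicate is dominant (Theorem 1). The result covers every global optimum, including boundary solutions, and its condition involves only the true signal-to-noise ratios.
2. We transfer this conclusion to the posterior mean and the maximum likelihood estimator, without assuming normal data (Theorem 2).
3. For small error covariances we locate the exact threshold between attenuation and inflation, when the strongest replicate has its own loading and an unshared error (Theorem 3). This yields a converse to Theorem 1 (Corollary 1).
4. We show that inflation by an arbitrarily large factor occurs within the model of FCDA (Proposition 1).

A dominance condition of similar form, on the absolute loadings, governs exact recovery by minimum trace factor analysis (Saunderson et al. 2012; Hasan, Wei and Moharrer 2018). That work concerns a different criterion and a correctly specified model. Our proofs use the scores of Bartlett (1937), the likelihood equations in the form of Rubin and Thayer (1982), and the posterior concentration argument of Berk (1966). We derive what we need from each.

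## 2 Methods

### 2.1 A model with shared measurement errors

There are $N$ genes and $N_L\ge 2$ responses. Replicate $j$ measures response $l[j]$, and $J_l$ is the set of the $n_l$ replicates of response $l$. For each gene we observe

$$X_j=\nu_j+G_jL_{l[j]}+\varepsilon_j. \tag{1}$$

The pairs $(L,\varepsilon)$ are independent and identically distributed across genes, with mean zero and finite variances. The vectors $L$ and $\varepsilon$ are uncorrelated. Write $\Sigma=\operatorname{Var}(X)$.

**Assumption A.** The matrix $\Psi=\operatorname{Var}(L)$ is a positive definite correlation matrix, and every $G_j>0$. The matrix $\Omega=\operatorname{Var}(\varepsilon)$ is positive definite, with $\Omega_{ij}\ge0$ if $l[i]=l[j]$ and $\Omega_{ij}=0$ otherwise.

We say that response $l$ has *shared errors* if $\Omega_{ij}>0$ for some $i\ne j$ in $J_l$. In the model of FCDA, $\Omega_{jj}=\xi_k+\theta_j$ for a replicate of experiment $k$, and $\Omega_{ij}=\xi_k$ for two replicates of that experiment. Assumption A also covers their technology effects, as well as crossed batch effects within a response.

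### 2.2 The misspecified model

The analyst fits a normal model with unknown mean and covariance

$$\tilde\Sigma=\Lambda\Phi\Lambda'+D. \tag{2}$$

Row $j$ of $\Lambda$ has the loading $\alpha_j$ in column $l[j]$ and zeros elsewhere. The matrix $D$ is diagonal with entries $d_j\ge0$. The positive semidefinite correlation matrix $\Phi$ is the analyst's version of $\Psi$. We require $\tilde\Sigma$ to be nonsingular, and we orient the factors by $\sum_{j\in J_l}\alpha_j\ge0$.

Parameters may be tied. Each $J_l$ is partitioned into *loading classes*, on which $\alpha_j$ is constant. Each loading class is partitioned further into *variance classes*, on which $d_j$ is constant. Three choices are of particular interest.

- All classes are single replicates. This is ordinary confirmatory factor analysis.
- The loading classes are the experiments, and the variance classes are single replicates. This is the complete-data model of FCDA with the experiment effects removed.
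- Each response forms one class of each kind. This corresponds to their Theorem 2.

**Assumption B.** The true loading $G_j$ is constant on each loading class.

The true error variances need not be constant on the variance classes. We call $\vartheta=(\alpha,d,\Phi)$ *pseudo-true* if it is a global minimizer of

$$Q_\Sigma(\vartheta)=\log\det\tilde\Sigma+\operatorname{tr}(\tilde\Sigma^{-1}\Sigma).$$

### 2.3 Prior specifications

The mean has a flat prior. The prior $\Pi$ on $\vartheta$ may be improper, provided that $\int(1+|\alpha|^2)^{-n_0}\,d\Pi<\infty$ for some $n_0>0$. Its support must contain every parameter value with positive loadings, positive variances and nonsingular $\Phi$. The priors of FCDA qualify: they are flat on the loadings, inverse gamma on the variances, and uniform on the correlation.

## 3 Theory

Section 3.1 treats the pseudo-true values, Section 3.2 the estimators, and Section 3.3 the converse. The Appendix contains all proofs.

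### 3.1 Attenuation in the absence of a dominant replicate

Let $\bar\Omega_j$ be the mean of $\Omega_{ii}$ over the variance class of $j$. Define the signal-to-noise ratio $S_j=G_j^2/\bar\Omega_j$. Replicate $j\in J_l$ is **dominant** if

$$S_j>\sum_{i\in J_l,\ i\ne j}S_i. \tag{3}$$

For the model of FCDA with untied variances, $S_j=G_k^2/(\xi_k+\theta_j)$. A replicate that shares its variance class with another is never dominant.

**Theorem 1.** *Suppose that Assumptions A and B hold and that no replicate is dominant. Then pseudo-true values exist. For each of them there are $\kappa_1,\dots,\kappa_{N_L}\in(0,1]$ such that*

$$\Phi_{lm}=\kappa_l\kappa_m\,\psi_{lm}\qquad\text{for all } l\ne m. \tag{4}$$

*Moreover, $\kappa_l<1$ whenever response $l$ has shared errors.*

The number $\kappa_l$ is the true slope on $L_l$ of the fitted Bartlett score, which the misspecified model takes to have slope one. By (4), $\Phi$ is the correlation matrix obtained by adding independent noise to each latent response. The squared multiple correlation of each response with the others is therefore attenuated too.

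### 3.2 Attenuation of the posterior mean

Because the pseudo-true value need not be unique, we state the result for limit points.

**Theorem 2.** *Suppose that Assumptions A and B hold, that every $n_l\ge2$, and that the prior is as in Section 2.3. Almost surely, as $N\to\infty$, every limit point of the posterior mean of $\Phi$, and of its maximum likelihood estimator, lies in the convex hull of the pseudo-true values of $\Phi$.*

*Suppose also that no replicate is dominant, and let $l\ne m$. Then there are constants $0<c_1\le c_2\le1$ such that every limit point of either estimator of $\psi_{lm}$ equals $c\,\psi_{lm}$ for some $c\in[c_1,c_2]$. If response $l$ or response $m$ has shared errors, then $c_2$ can be taken less than one.*

### 3.3 Inflation due to a dominant replicate

Fix $G$, $\Psi$ and a positive diagonal matrix $\Omega^0$ that is constant on the variance classes. Put $S_j^0=G_j^2/\Omega^0_{jj}$. Let $R_l^2$ be the squared multiple correlation of $L_l$ with the measurements of all other responses when $\Omega=\Omega^0$. Define

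$$\mu_l=\max_{j\in J_l}\Big(S_j^0-\sum_{i\in J_l,\ i\ne j}S_i^0\Big),\qquad \Gamma_l=\frac{R_l^2}{1-R_l^2}.$$

Thus $\mu_l$ is the margin of dominance, and $\Gamma_l$ is the signal-to-noise ratio supplied by the other responses.

**Theorem 3.** *Suppose that Assumptions A and B hold and that every $n_l\ge3$. For all $\Omega$ sufficiently close to $\Omega^0$, every pseudo-true value satisfies (4) with positive $\kappa_l$, and the following hold.*

*(a) If $\mu_l<\Gamma_l$, then $\kappa_l\le1$, with equality if and only if response $l$ has no shared errors.*

*(b) Suppose that $\mu_l>\Gamma_l$. Suppose also that the replicate attaining $\mu_l$ is alone in its loading class and that its error is uncorrelated with all other errors. If response $l$ has shared errors, then $\kappa_l>1$.*

The situation in (b) arises when one precise, unreplicated experiment is pooled with noisy, replicated ones. It is not confined to weak correlations. With two responses we have $\Gamma_l\le\psi_{12}^2/(1-\psi_{12}^2)$, so a large enough margin in both responses inflates any $\psi_{12}\in(0,1)$.

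**Corollary 1.** *Fix a design with every $n_l\ge3$, a misspecified model with untied variances, and positive numbers $S_j$. Suppose that each dominant replicate, if any, is alone in its loading class. The following statements are equivalent.*

1. *For every model satisfying Assumptions A and B with signal-to-noise ratios $S_j$, every pseudo-true value has $|\Phi_{lm}|\le|\psi_{lm}|$ for all $l,m$.*
2. *No replicate is dominant.*

The reversal can be large.

**Proposition 1.** *Consider two responses with the same design and all $G_j=1$. Each has one unreplicated experiment with error variance $1$, and one experiment with two replicates, experiment variance $\xi>0$ and replicate variance $\theta>0$. Fit one loading per experiment and one variance per replicate. As $\psi_{12}\to0$, the pseudo-true values satisfy*

$$\frac{\Phi_{12}}{\psi_{12}}\longrightarrow\left(\frac{s_1\sqrt{1+\xi}+2s_2/\sqrt{1+\xi}}{s_1+2s_2}\right)^{2},\qquad s_1=\frac1{1+2\xi},\quad s_2=\frac{1+\xi}{\theta}.$$

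*This limit tends to $1+\xi$ as $\theta\to\infty$, so it can be arbitrarily large.*

For example, $\xi=1$ and $\theta=24$ give the factor $25/18$.

## 4 Results

### 4.1 The balanced design

Suppose each response forms one class of each kind, with $n_l\ge2$. Then no replicate is dominant. Equation (13) of the Appendix gives $\kappa_l^{-2}=1+\bar c_l/G^2$, where $G$ is the common loading and $\bar c_l$ is the mean off-diagonal error covariance in response $l$.

With two experiments of $n/2$ replicates each, $\bar c_l=\xi(n-2)/(2n-2)$. The solution is the same for both responses, so it remains optimal when parameters are also tied across responses. This recovers Equation (50) and Theorem 2 of FCDA.

### 4.2 The yeast design

We computed the ratios $S_j$ from the posterior means in Table 6 of FCDA.

| Response | Largest $S_j$ | Sum of $S_j$ over two other replicates |
|---|---|---|
| mRNA | 7.9 (HOLS) | 13.5 (both ING3 replicates) |
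| Protein | 6.8 (one LEE replicate) | 13.2 (the other two LEE replicates) |

No replicate is close to dominant. For complete data generated at these parameter values, Theorem 2 shows that omitting the experiment effects strictly attenuates the mRNA–protein correlation. The original theorem does not apply to this design.

## 5 Discussion

Shared errors make the replicates that carry them look more reliable than they are. They can also make the remaining replicates look less reliable. The first effect leads to too little correction for noise, and the second to too much. Theorem 1 shows that the second effect can prevail only if a single replicate outweighs all the others.

The results have limits. They do not cover missing data, or errors shared between responses, which can inflate the estimate directly (Reddy 1992). Theorem 1 gives the direction of the bias but not its size, and it says nothing about merely local optima. If a dominant replicate shares its loading with other replicates, we do not claim that inflation is always possible.

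## A Proofs

Throughout, Assumptions A and B hold, $X$ is centered, and every $n_l\ge2$. The last condition is automatic in Theorem 1, since a lone replicate is dominant.

### A.1 Theorem 1

**Lemma 1.** *Let $K=Q_\Sigma-\log\det\Sigma$.*

1. *The sublevel sets of $K$ are compact, and $e^{-K}\le C/(1+|\alpha|^2)$ for a constant $C$.*
2. *If $(1-\epsilon)\Sigma\preceq\Sigma^*\preceq(1+\epsilon)\Sigma$, then $|Q_{\Sigma^*}-Q_\Sigma|\le2\epsilon K$.*
3. *The pseudo-true set is nonempty and compact. The minimizers of $Q_{\Sigma^*}$ approach it as $\Sigma^*\to\Sigma$.*

*Proof.* Let $x_a$ be the eigenvalues of $\tilde\Sigma^{-1}\Sigma$, so that $K=\sum_a(x_a-\log x_a)$. A bound on $K$ confines $\tilde\Sigma$ to a compact set of positive definite matrices, and hence bounds $\alpha_j^2+d_j$. Also, $e^{-K}\le\min(1,\min_a x_a)$ and $\alpha_j^2\min_ax_a\le\Sigma_{jj}$ for every $j$. This proves part 1.

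Since $x-\log x\ge x/2$, we have $|Q_{\Sigma^*}-Q_\Sigma|\le\epsilon\sum_ax_a\le2\epsilon K$, which is part 2. For $\epsilon<1/2$, a minimizer of $Q_{\Sigma^*}$ therefore has $K\le\frac{1+2\epsilon}{1-2\epsilon}\min K$. Part 3 follows by compactness. ∎

**A reduction.** Average $\Sigma$ over all permutations of the replicates within variance classes. These permutations fix $G$ and every $\tilde\Sigma$, so $Q_\Sigma$ is unchanged. The averaged $\Omega$ satisfies Assumption A and has diagonal entries $\bar\Omega_j$. It has shared errors in the same responses as before. We may therefore assume that $\Sigma$ is invariant under these permutations, and that $S_j=G_j^2/\Omega_{jj}$.

**First-order conditions.** Fix a pseudo-true value. Put

$$M=\tilde\Sigma^{-1}-\tilde\Sigma^{-1}\Sigma\tilde\Sigma^{-1},\qquad Z=\Lambda'M\Lambda,$$

so that $dQ_\Sigma=\operatorname{tr}(M\,d\tilde\Sigma)$. The scale and sign of each factor can be absorbed into its loadings. Hence the unit diagonal of $\Phi$ and the orientation convention do not restrict variations. The variations $\Phi+\epsilon vv'$, for $\epsilon\ge0$, and $(I+\epsilon A)\Phi(I+\epsilon A)'$, for arbitrary $A$, give

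$$Z\succeq0,\qquad Z\Phi=0. \tag{5}$$

Define $F=\Phi\Lambda'\tilde\Sigma^{-1}X$ and $H=\Phi-\Phi\Lambda'\tilde\Sigma^{-1}\Lambda\Phi\succeq0$. In the misspecified model these are the best linear predictor of the factors and its error covariance. From (2),

$$D\tilde\Sigma^{-1}X=X-\Lambda F,\qquad D\tilde\Sigma^{-1}\Lambda\Phi=\Lambda H,\qquad D\tilde\Sigma^{-1}D=D-\Lambda H\Lambda'. \tag{6}$$

Under the true distribution, $\operatorname{Var}(F)=\Phi-H-\Phi Z\Phi=\Phi-H$.

Fix a response $l$. Write $h=H_{ll}$, and $f_j=\operatorname{Cov}(X_j,F_l)$ for $j\in J_l$. Using (6) and $\operatorname{Var}(F_l)=1-h$, we obtain

$$d_j(M\Lambda\Phi)_{jl}=\alpha_j-f_j,\qquad d_j^2M_{jj}=d_j-\Sigma_{jj}+2\alpha_jf_j-\alpha_j^2.$$

By the reduction, $M_{jj}$ is constant on variance classes. Stationarity in the loadings and the variances thus gives

$$\sum_{j\in B}\frac{f_j-\alpha_j}{d_j}=0,\qquad\quad d_j=\Sigma_{jj}-2\alpha_jf_j+\alpha_j^2. \tag{7}$$

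The first equation holds for each loading class $B$ in which all $d_j>0$. The second holds whenever $d_j>0$.

The loadings of response $l$ cannot all vanish. Suppose they did. Replacing row and column $l$ of $\Phi$ by those of the identity would leave $\tilde\Sigma$ unchanged, and (7) would give $d_j=\Sigma_{jj}$ on $J_l$. Now set $\alpha_j=\sqrt\epsilon\,G_j$ on $J_l$. The derivative of $Q_\Sigma$ at $\epsilon=0$ is

$$-\sum_{i\ne j\in J_l}\frac{G_iG_j\Sigma_{ij}}{d_id_j}<0,$$

which contradicts optimality.

**Scores.** Call response $l$ *regular* if $d_j>0$ for all $j\in J_l$. For a regular response and $j\in J_l$, put

$$y_j=\frac{\alpha_j}{d_j},\qquad s_j=\frac{\alpha_j^2}{d_j},\qquad s=\sum_{j\in J_l}s_j,\qquad w_j=\frac{y_j}{s},\qquad \delta_l=\frac1s.$$

If the response is not regular, nonsingularity of $\tilde\Sigma$ implies that exactly one $j_0\in J_l$ has $d_{j_0}=0$, and that $\alpha_{j_0}\ne0$. In this case put $w_{j_0}=1/\alpha_{j_0}$, set the other $w_j$ in $J_l$ to zero, and put $\delta_l=0$. In both cases define

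$$\kappa_l=\sum_{j\in J_l}w_jG_j,\qquad\omega_l=\sum_{i,j\in J_l}w_iw_j\Omega_{ij}>0.$$

Let $W$ be the matrix whose column $l$ holds the weights of response $l$. Let $\Delta=\operatorname{diag}(\delta_l)$ and $D_\kappa=\operatorname{diag}(\kappa_l)$. Then $W'\Lambda=I$ and $\tilde\Sigma W=\Lambda(\Phi+\Delta)$. Since $\tilde\Sigma-\Sigma=\tilde\Sigma M\tilde\Sigma$, it follows from (5) that

$$W'(\tilde\Sigma-\Sigma)W=(\Phi+\Delta)Z(\Phi+\Delta)=\Delta Z\Delta. \tag{8}$$

Equivalently,

$$\Phi=D_\kappa\Psi D_\kappa+\operatorname{diag}(\omega_l-\delta_l)+\Delta Z\Delta. \tag{9}$$

**Lemma 2.** *All fitted loadings are positive, and so every $\kappa_l>0$. If response $l$ is regular, then $h>0$. If it is not regular, then $\kappa_l<1$.*

*Proof.* Suppose first that the response is not regular. By (6), $F_l=X_{j_0}/\alpha_{j_0}$, so every $f_j$ has the sign of $\alpha_{j_0}$. By (7), the loading of each class not containing $j_0$ is a weighted mean of some of the $f_j$. All loadings thus have the same sign, and the orientation makes it positive. Entry $(l,l)$ of (9) reads $1=\kappa_l^2+\omega_l$, so $\kappa_l<1$.

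Now let the response be regular. The second identity in (6) shows that $F_l=h\sum_{j\in J_l}y_jX_j+V$, where $V$ is a linear combination of measurements of the other responses. With $\beta=\operatorname{Cov}(L_l,V)$,

$$f_j=h\sum_{i\in J_l}\Sigma_{ij}y_i+\beta G_j. \tag{10}$$

Suppose $h=0$. Then $\operatorname{Var}(V)=1$, and $\beta^2<1$ because $V$ contains measurement error. Equations (7) give $\alpha_j=\beta G_j$, so $\beta\neq0$, and $d_j=\Sigma_{jj}-\alpha_j^2$. On $J_l$, the matrix $\Sigma-\tilde\Sigma$ then has zero diagonal and off-diagonal entries $(1-\beta^2)G_iG_j+\Omega_{ij}>0$. The weights $w_j$ are nonzero and have one sign. Entry $(l,l)$ on the left of (8) is therefore negative, contrary to $Z\succeq0$. Hence $h>0$.

Next, multiply each $\alpha_j$, $j\in J_l$, by a sign $u_j$ that is constant on loading classes. This conjugates $\tilde\Sigma$ by a diagonal matrix of signs, and preserves its determinant. By (6), $(\tilde\Sigma^{-1}X)_j=X_j/d_j-y_jF_l$, which identifies row $j$ of $\tilde\Sigma^{-1}$. The new value of $Q_\Sigma$ is thus

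$$\text{constant}-h\sum_{i\ne j\in J_l}u_iu_jy_iy_j\Sigma_{ij}-2\beta\sum_{j\in J_l}u_jy_jG_j.$$

Both terms are minimized at once by giving all nonzero $u_jy_j$ the sign of $\beta$, or any common sign if $\beta=0$. The choice $u\equiv1$ is optimal, so it must also minimize both terms. Since $\Sigma_{ij}>0$, this means that $y_iy_j\ge0$ and $\beta y_j\ge0$ for all $i,j\in J_l$. The orientation then gives $y_j\ge0$, and $\beta\ge0$ because $y\neq0$. Now (10) shows that every $f_j>0$, and (7) shows that every $\alpha_j>0$. ∎

**Two identities.** Fix a regular response $l$ and write $\kappa=\kappa_l$. All indices below run over $J_l$. Define

$$r=\frac1h,\qquad\gamma=r-1-s,\qquad\zeta=\frac{Z_{ll}}{s},\qquad m_j=r-2s_j,$$

$$t_j=\frac{G_j}{\kappa\alpha_j},\qquad\sigma_j=\frac{f_j}{\alpha_j}-1,\qquad z_j=\frac{\Omega_{jj}-d_j}{\alpha_j^2},\qquad e_j=\frac1{\alpha_j}\sum_{i\ne j}\Omega_{ij}y_i.$$

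We have $\zeta\ge0$ and $e_j\ge0$. All the $e_j$ vanish exactly when the response has no shared errors. Also $\gamma\ge0$: in the misspecified model, the measurements in $J_l$ alone predict factor $l$ with error variance $1/(1+s)$, so $h\le1/(1+s)$.

The $t_j$ are positive and constant on loading classes. The definition of $\kappa$ and the equations (7) become

$$\sum_js_jt_j=s,\qquad\sum_{j\in B}s_j\sigma_j=0,\qquad z_j=2\sigma_j-(\kappa^2t_j^2-1). \tag{11}$$

In particular, $s-s_jt_j>0$ for every $j$.

Multiply (10) by $y_j$ and sum over $j$. By (7), the result is $hs^2\,w'\Sigma w+\beta s\kappa=s$. By (8), $w'\Sigma w=1+1/s-Z_{ll}/s^2$. Hence $\beta\kappa=h(\gamma+\zeta)$. Dividing (10) by $h\alpha_j$ now gives

$$r\sigma_j=(s\kappa^2+\gamma+\zeta)t_j-s-\gamma+s_jz_j+e_j. \tag{12}$$

Combine (12) with the last equation in (11). Eliminating first $z_j$, and then $\sigma_j$, yields

$$m_j\sigma_j=(\kappa^2-1)\,t_j(s-s_jt_j)+(t_j-1)\big(s+\gamma-s_j(1+t_j)\big)+\zeta t_j+e_j, \tag{13}$$

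$$-m_jz_j=(\kappa^2-1)\,t_j(rt_j-2s)+(1-t_j)\big(r(1-t_j)-2\big)-2\zeta t_j-2e_j. \tag{14}$$

Finally, the true signal-to-noise ratios can be written as

$$S_j=\frac{\kappa^2s_jt_j^2}{1+s_jz_j},\qquad\text{where }\ 1+s_jz_j=\frac{\Omega_{jj}}{d_j}>0. \tag{15}$$

**Lemma 3.** *Let response $l$ be regular, with $\kappa\ge1$. Then either $\kappa=1$ and the response has no shared errors, or the response has a dominant replicate.*

*Proof.* Call $j$ *heavy* if $t_j\ge1$ and $s_j(1+t_j)\ge s$, with at least one of these two inequalities strict.

At most one replicate is heavy. Indeed, if $i\neq j$ were both heavy, then

$$2s\le s_i+s_j+s_it_i+s_jt_j\le2(s_it_i+s_jt_j)\le2s.$$

Equality throughout would force $t_i=1$ and $s_i(1+t_i)=s$, so $i$ would not be heavy.

*Step 1: replicates with $t_j\ge1$ that are not heavy.* Such a replicate has either $s_j(1+t_j)<s$, or $t_j=1$ and $2s_j=s$. In both cases $m_j>0$, and every term on the right of (13) is nonnegative. Hence $\sigma_j\ge0$, with equality only if $\kappa=1$, $t_j=1$ and $e_j=0$.

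Consider a loading class with $t_j\ge1$ that contains no heavy replicate. By (11), all its $\sigma_j$ vanish. So $\kappa=1$, and the class has $t_j=1$ and $e_j=0$.

Suppose that no replicate is heavy. The $t_j$ have weighted mean one, so some class has $t_j\ge1$. It follows that $\kappa=1$ and that no $t_j$ exceeds one. Thus all $t_j=1$ and all $e_j=0$. This is the first alternative.

*Step 2: the heavy replicate.* Suppose now that a replicate, labeled $1$, is heavy, and let $B$ be its loading class. By Step 1, $t_j\le1$ for $j\notin B$, and $\sigma_j\ge0$ for $j\in B\setminus\{1\}$. Then (11) gives $\sigma_1\le0$. Put

$$a=s_1(\kappa^2t_1^2-1)=a_1+a_2,\qquad a_1=s_1t_1^2(\kappa^2-1)\ge0,\qquad a_2=s_1(t_1^2-1)\ge0.$$

By (11), $s_1z_1\le-a$. By (15), it follows that $a<1$.

*Step 3: $s_jz_j\ge-a$ for every $j\ne1$.* First let $j\in B$. Then $s_j\le s_jt_1\le s-s_1t_1\le s_1$. Since $\sigma_j\ge0$, equation (11) gives $s_jz_j\ge-s_j(\kappa^2t_1^2-1)\ge-a$.

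Next let $j\notin B$, so that $0<t_j\le1$. We have $s_j\le s-s_1\le s_1t_1$, and so $s_j-s_1\le s_1(t_1-1)\le a_2<1$. Hence

$$2s_j<1+s_1+s_j\le r,$$

that is, $m_j>0$.

We bound the first two terms of (14) separately. For the first, $rt_j-2s\le m_j$, and therefore $t_j(rt_j-2s)\le m_j$. Since $s_j\le s_1t_1^2$,

$$s_j(\kappa^2-1)\,t_j(rt_j-2s)\le m_ja_1. \tag{16}$$

For the second, the first equation in (11) and the inequality $s\le s_1(1+t_1)$ give

$$s_j(1-t_j)\le\sum_{i\notin B}s_i(1-t_i)=(t_1-1)\sum_{i\in B}s_i\le(t_1-1)s\le a_2<1.$$

Consequently $2s_j-2<2s_jt_j\le rt_j$, which rearranges to $r(1-t_j)-2\le m_j$. Thus

$$s_j(1-t_j)\big(r(1-t_j)-2\big)\le m_ja_2. \tag{17}$$

The remaining terms of (14) are nonpositive. Adding (16) and (17) gives $-m_js_jz_j\le m_ja$, as required.

*Step 4: dominance.* Every $t_j$ is at most $t_1$, so

$$\sum_{j\ne1}s_jt_j^2\le t_1(s-s_1t_1)\le s_1t_1\le s_1t_1^2.$$

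One of the last two inequalities is strict, because replicate $1$ is heavy. By (15) and Steps 2 and 3,

$$\sum_{j\ne1}S_j\le\frac{\kappa^2}{1-a}\sum_{j\ne1}s_jt_j^2<\frac{\kappa^2s_1t_1^2}{1-a}\le S_1.$$

Hence replicate $1$ is dominant. ∎

**Completion of the proof.** Lemma 1 gives existence. Lemmas 2 and 3 give $0<\kappa_l\le1$ for every $l$, with strict inequality when response $l$ has shared errors. It remains to show that $Z=0$.

The diagonal of (9) reads $\omega_l-\delta_l=1-\kappa_l^2-\delta_l^2Z_{ll}$. Multiply (9) by $Z$, take the trace, and use (5). This gives

$$0=\operatorname{tr}(ZD_\kappa\Psi D_\kappa)+\sum_lZ_{ll}(1-\kappa_l^2)+\sum_{l\ne m}\delta_l\delta_mZ_{lm}^2.$$

All three terms are nonnegative. Since $D_\kappa\Psi D_\kappa$ is positive definite and $Z\succeq0$, the first term vanishes only if $Z=0$. The off-diagonal entries of (9) now give (4). ∎

### A.2 Theorem 2

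Let $\hat\Sigma$ be the sample covariance matrix, with divisor $N-1$. It converges almost surely to $\Sigma$. The maximum likelihood estimator minimizes $Q_{(1-1/N)\hat\Sigma}$, so its limit points are pseudo-true by Lemma 1.

After the mean is integrated out, the posterior is proportional to $\exp(-nQ_{\hat\Sigma})\,d\Pi$, where $n=(N-1)/2$. Let $K^*=\min K$ and fix $\eta>0$. Choose $\epsilon>0$ such that

$$(1-2\epsilon)(K^*+\eta)>(1+2\epsilon)(K^*+\eta/2).$$

Almost surely, for all large $N$, Lemma 1 gives

$$(1-2\epsilon)K\le Q_{\hat\Sigma}-\log\det\Sigma\le(1+2\epsilon)K$$

on the whole parameter space. The same lemma and the condition on the prior give $\int e^{-n_0K}d\Pi<\infty$. Hence the posterior is eventually proper, and the posterior probability of $\{K>K^*+\eta\}$ is at most

$$\frac{\exp\{-[n(1-2\epsilon)-n_0](K^*+\eta)\}\int e^{-n_0K}\,d\Pi}{\exp\{-n(1+2\epsilon)(K^*+\eta/2)\}\;\Pi(K<K^*+\eta/2)}.$$

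By Lemma 2, a pseudo-true value has positive loadings. It is therefore a limit of parameter values with positive loadings, positive variances and nonsingular $\Phi$, and so it lies in the support of $\Pi$. The prior mass in the denominator is thus positive, and the ratio tends to zero.

As $\eta\downarrow0$, the compact sets $\{K\le K^*+\eta\}$ decrease to the pseudo-true set. Since $\Phi$ is bounded, the first assertion follows.

Now suppose that no replicate is dominant. If $\psi_{lm}=0$, then $\Phi_{lm}=0$ at every pseudo-true value, by Theorem 1. Otherwise, $\Phi_{lm}/\psi_{lm}$ is continuous on the compact pseudo-true set. It takes values in $(0,1]$, and in $(0,1)$ if response $l$ or $m$ has shared errors. Take $c_1$ and $c_2$ to be its minimum and maximum. ∎

### A.3 Theorem 3

When $\Omega=\Omega^0$, the fitted model contains the true covariance matrix, so every pseudo-true value has $\tilde\Sigma=\Sigma$. Since $n_l\ge3$, the equations $\alpha_i\alpha_j=G_iG_j$, for $i\ne j$ in $J_l$, force $\alpha=G$. It follows that $D=\Omega^0$ and $\Phi=\Psi$.

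By Lemma 1, all pseudo-true values converge to this point as $\Omega\to\Omega^0$. For $\Omega$ close to $\Omega^0$, every response is therefore regular and $\Phi$ is nonsingular. By (5), $Z=0$. Hence $\zeta=0$, and (9) gives (4).

Fix $l$ and write $S_+=\sum_{j\in J_l}S_j^0$. As $\Omega\to\Omega^0$,

$$\kappa\to1,\qquad t_j\to1,\qquad s_j\to S_j^0,\qquad\gamma\to\Gamma_l.$$

The last limit holds because precisions add: at $\Omega^0$, we have $1/h=1/(1-R_l^2)+S_+$.

*Part (a).* Here $2S_j^0<S_++\Gamma_l$ for every $j\in J_l$. Near the limit, therefore, $m_j>0$ and $s+\gamma-s_j(1+t_j)>0$.

Suppose $\kappa\ge1$. In any class with $t_j\ge1$, all terms on the right of (13) are nonnegative, and by (11) they must all vanish. Such a class exists, so $\kappa=1$ and no $t_j$ exceeds one. Thus all $t_j=1$ and all $e_j=0$, and there are no shared errors.

Conversely, suppose that all $e_j=0$ and $\kappa<1$. In a class with $t_j\le1$, equation (13) makes every $\sigma_j$ negative. This contradicts (11).

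*Part (b).* Label as $1$ the replicate attaining $\mu_l$. The hypotheses, which are preserved by the reduction in Section A.1, give $\sigma_1=0$ and $e_1=0$. Put $\tau=1-t_1$ and $b=s_1(1+t_1)-s-\gamma$. Then $b\to\mu_l-\Gamma_l>0$, and (13) for $j=1$ reads

$$\kappa^2-1=-\frac{\tau b}{t_1(s-s_1t_1)}. \tag{18}$$

Suppose $\kappa\le1$, so that $\tau\ge0$. By (11), $\sum_{j\ne1}s_j(t_j-1)=s_1\tau$. Hence some loading class $B\ne\{1\}$ has $t_j-1\ge s_1\tau/(s-s_1)$.

For $j\ne1$ we have $2S_j^0<S_+$. Near the limit, then, $m_j>0$ and $s+\gamma-s_j(1+t_j)>0$. For $j\in B$, equations (13) and (18) give $m_j\sigma_j\ge\tau b_j$, where

$$b_j=\frac{s_1\big(s+\gamma-s_j(1+t_j)\big)}{s-s_1}-\frac{b\,t_j(s-s_jt_j)}{t_1(s-s_1t_1)}.$$

Using $\mu_l=2S_1^0-S_+$, we find

$$b_j\longrightarrow\frac{S_+(S_+-S_1^0-S_j^0)+\Gamma_l\,(S_++S_1^0-S_j^0)}{S_+-S_1^0}.$$

This limit is positive because $n_l\ge3$. If $\tau>0$, every $\sigma_j$ in $B$ is positive, contrary to (11).

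So $\tau=0$, and $\kappa=1$ by (18). The argument of part (a), applied to the classes other than $\{1\}$, now shows that all $t_j=1$ and all $e_j=0$. This contradicts the presence of shared errors. Hence $\kappa>1$. ∎

### A.4 Corollary 1

Statement 2 implies statement 1 by Theorem 1.

For the converse, suppose that response $1$ has a dominant replicate. Take all $G_j=1$ and $\Omega^0_{jj}=1/S_j$. Let $\psi_{12}=\psi>0$, and set the other off-diagonal entries of $\Psi$ to zero. Then $0<\Gamma_l\le\psi^2/(1-\psi^2)$ for $l=1,2$. Choose $\psi$ so small that $\Gamma_l<\mu_l$ for each $l\in\{1,2\}$ with $\mu_l>0$.

In each such response, give two replicates that are not dominant a small positive error covariance. Leave all other entries of $\Omega^0$ unchanged, so that the ratios $S_j$ are preserved.

Theorem 3(b) gives $\kappa_1>1$. If $\mu_2>0$, it also gives $\kappa_2>1$. If $\mu_2\le0$, Theorem 3(a) gives $\kappa_2=1$. In both cases $\Phi_{12}>\psi_{12}$. ∎

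### A.5 Proposition 1

Within a response, label the unreplicated measurement $1$. Then $\Sigma_{12}=\Sigma_{13}=1$ and $\Sigma_{23}=1+\xi$. At $\psi_{12}=0$, the misspecified model fits exactly, with

$$\alpha_1=(1+\xi)^{-1/2},\qquad\alpha_2=\alpha_3=(1+\xi)^{1/2},\qquad d_1=2-\frac1{1+\xi},\qquad d_2=d_3=\theta,\qquad\Phi_{12}=0.$$

The three covariances determine the loadings, so this is the unique pseudo-true value. By Lemma 1, the pseudo-true values converge to it as $\psi_{12}\to0$.

For small $\psi_{12}$, the matrix $\Phi$ is therefore nonsingular, so $Z=0$. Equation (9) gives $\Phi_{12}=\kappa_1\kappa_2\psi_{12}$. Each $\kappa_l$ converges to

$$\frac{\sum_js_j/\alpha_j}{\sum_js_j},\qquad\text{with}\quad s_1=\frac1{1+2\xi},\quad s_2=s_3=\frac{1+\xi}{\theta}.$$

This is the stated limit. ∎
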